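\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathsf{X}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{The Wang-Landau Algorithm as a Nearly Minimax Single-Trajectory Method\\ and Its Acceleration by Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to logarithmic factors, how far the transient phase of the Wang-Landau algorithm can be shortened in the worst case. We consider finite models with $N$ energy levels, a lazy reversible proposal and a known unique ground state, in which the Metropolis chain with the exact flat-histogram weights reaches every level on a time scale $\tau$. Every method that follows one trajectory and observes only energies needs order $N^3\tau$ steps, on some such model, to obtain even a crude estimate of the density of states. This covers all learning rate schedules, momentum and Adam. The plain Wang-Landau algorithm, with a constant learning rate chosen from $N$ and $\tau$, reaches any fixed mean error in $O(N^3\tau\log^2\tau)$ steps. Restarting the walker at the ground state lowers the worst-case complexity to $N^2\tau$, again with bounds that match up to logarithms. If energy jumps are short and consecutive levels differ in size by a factor of at most $\tau$, restarts attain the optimal order $N\tau$ up to logarithms, while one trajectory needs order $N^2\tau$ steps to be accurate at every level. All lower bounds use specially constructed models and require large $N$ and $\tau\ge N^{40}$.
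\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
The Wang-Landau (WL) algorithm \cite{WL} estimates the density of states of a physical system, from which the thermodynamics at every temperature follows. It is a standard tool for spin systems, polymers and proteins. The algorithm runs a Metropolis chain and penalizes each energy level that it visits, until the penalties reproduce the weights of the multicanonical ensemble \cite{BN}. Much of the running time can be spent in the transient phase, before the penalties are even roughly correct.

Three lines of work bear on the length of this phase. (i) Convergence theory. Fort et al.\ \cite{Fort15} proved convergence and a central limit theorem, and Jacob and Ryder \cite{JR} gave conditions under which the histogram becomes flat in finite time. Quantitative results exist for a three-state model \cite{Fort14} and for mean-field limits of related methods \cite{Blassel}. (ii) Comparison with the ideal chain, that is, the Metropolis chain with the exact weights. Dayal et al.\ \cite{Dayal} found numerically that the tunneling time of the WL algorithm approaches that of the ideal chain. This benchmark leaves out the cost of learning the weights. (iii) Optimization. Dai and Liu \cite{DL} identified the WL algorithm with stochastic gradient descent on a convex function. They proposed momentum and adaptive learning rates to shorten the transient phase, and reported gains on the Ising and Potts models.

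In this paper, we ask how much any optimizer can gain. Following the complexity theory of optimization \cite{NY}, we fix a class of models and a way of accessing them, and look for matching bounds on the number of Monte Carlo steps. Our class has two parameters, the number $N$ of levels and the time scale $\tau$ on which the ideal chain reaches a given level. We assume a lazy reversible proposal and a known unique ground state, but nothing about mixing under incorrect weights.

Our main result is a lower bound. For large $N$ and $\tau\ge N^{40}$, every method that follows one trajectory and observes only energies needs order $N^3\tau$ steps on some model. We also show that the plain WL algorithm attains this order up to a factor $\log^2\tau$. In this regime, no rule for updating the weights can improve the worst-case length of the transient phase by more than that factor.

The obstruction lies in the position of the walker, and it can be reduced by restarts. We give a restarted WL algorithm that saves a factor $N$ up to logarithms, and we prove that restarts cannot save more. Table \ref{tab:summary} collects these results and their counterparts for local models, which have short energy jumps and a slowly varying density of states.

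\begin{table}[b]
\begin{tabular}{lcc}
\toprule
 & One trajectory & With restarts\\
\midrule
All models (mean error) & $N^3\tau$ & $N^2\tau$\\
Local models (largest error) & at least $N^2\tau$ & $N\tau$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of steps for a fixed accuracy in the log density of states, up to powers of $\log\tau$, for large $N$ and $\tau\ge N^{40}$. Methods observe only energies and know $\tau$.}
\label{tab:summary}
\end{table}

Section \ref{sec:form} formulates the problem and states the result for one trajectory. Section \ref{sec:restart} presents the restarted algorithm, Section \ref{sec:hard} constructs the hard models, and Section \ref{sec:conc} discusses what remains open. Complete proofs are in the Supplemental Material that follows.

\section{A Complexity Formulation}
\label{sec:form}
Let $\X$ be a finite set of configurations, divided into $N\ge2$ nonempty energy levels $\X_1,\dots,\X_N$. Each configuration has a multiplicity $\nu(x)>0$, and ordinary counting is the case $\nu\equiv1$. The density of states is $g_n=\nu(\X_n)$, and the goal is to estimate $u^\star_n=\log g_n$. We assume that $\X_1$ consists of one known configuration $o$, with $\nu(o)=1$. For Ising and Potts ferromagnets, this is arranged by identifying configurations that differ by a global spin symmetry. Trial moves are drawn from a kernel $Q$ with
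\[
\nu(x)Q(x,y)=\nu(y)Q(y,x),\qquad Q(x,x)\ge1/2 .
\]

For $\bm u\in\mathbb R^N$, write $u(x)=u_n$ when $x\in\X_n$. The Metropolis kernel $P_{\bm u}$ accepts a trial move from $x$ to $y$ with probability $\min\{1,e^{u(x)-u(y)}\}$. It is reversible for the unnormalized measure $m_{\bm u}=\nu e^{-u}$, and its spectrum lies in $[0,1]$. Algorithm \ref{alg:WL} is the WL algorithm with a constant learning rate $\eta$.

\begin{algorithm}
\caption{The Wang-Landau algorithm}
\label{alg:WL}
\begin{enumerate}
\item Set $x_0=o$ and $\bm u^{(0)}=\bm 0$.
\item For $t=0,1,\dots$, do the following.
\begin{enumerate}
\item Draw $x_{t+1}$ from $P_{\bm u^{(t)}}(x_t,\cdot)$.
\item Obtain $\bm u^{(t+1)}$ from $\bm u^{(t)}$ by adding $\eta$ at the level of $x_{t+1}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

We write $\bm v=\bm u-\bm u^\star$ and let $\bar v$ be the mean of the $v_n$. Since adding a constant to $\bm u$ has no effect on $P_{\bm u}$, the mean error is defined as
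\[
\err(\bm u)=\frac1N\sum_{n=1}^N|v_n-\bar v| .
\]
For a measure $m$, put $m(f)=\sum_xm(x)f(x)$. The Dirichlet form is $D_{\bm u}(f,f')=m_{\bm u}(f\,(I-P_{\bm u})f')$, and $D_{\bm u}(f)=D_{\bm u}(f,f)$ equals
\[
\sum_{\{x,y\}}\nu(x)Q(x,y)\,e^{-\max\{u(x),u(y)\}}\,(f(x)-f(y))^2 .
\]
The coefficient in this sum is the conductance of the edge $\{x,y\}$. A star refers to $\bm u=\bm u^\star$. Every level has $m_\star$-mass one, and edge by edge we have
\begin{equation}
\label{eq:compare}
D_\star(f)\le e^{\max_nv_n}D_{\bm u}(f).
\end{equation}
Our only dynamical assumption concerns the ideal chain.

\begin{assumption}
\label{as:main}
For every function $f$ that vanishes on some level, $m_\star(f^2)\le\tau D_\star(f)$.
\end{assumption}

This holds if the ideal chain reaches each level from each configuration in mean time at most $\tau$. Indeed, the Green matrix of the chain killed on a level then has row sums, and hence eigenvalues, at most $\tau$. Thus $\tau$ plays the role of the tunneling time in \cite{Dayal}. Let $\cM(N,\tau)$ be the class of models as above that satisfy Assumption \ref{as:main}. All of them obey
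\begin{equation}
\label{eq:range}
\tau\ge N,\qquad \max_nu^\star_n-\min_nu^\star_n\le N\log\tau .
\end{equation}
For the first bound, the indicator of $\X\setminus\{o\}$ gives $N-1\le\tau/2$. For the second, suppose the sorted values $u_n^\star$ have a gap $\gamma$ with $k$ levels below it. The indicator of these levels gives $k\le\tau ke^{-\gamma}$.

A \emph{single-trajectory method} moves one walker, started at $o$. In each step it draws a trial move from $Q$, is told the level of the proposed configuration, and accepts or rejects the move. Its decisions and its final estimate $\hat{\bm u}$ may be arbitrary randomized functions of $N$, $\tau$ and the levels seen so far. This includes the WL algorithm with any schedule, such as the flat histogram and $1/t$ rules \cite{BP}. It includes the momentum, RMSprop and Adam updates of \cite{DL}, any number of Metropolis steps between updates, and second-order updates built from histograms or from counts of trial moves. It does not include several walkers.

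\begin{theorem}
\label{thm:single}
The following two statements hold.
\begin{enumerate}
\item Lower bound. There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\tau\ge N^{40}$. For every single-trajectory method that takes at most $cN^3\tau$ steps, there is a model in $\cM(N,\tau)$ on which
\[
\PP\big(\err(\hat{\bm u})\ge N/10\big)\ge3/4 .
\]
\item Upper bound. Fix $\epsilon\in(0,1]$. For all $N$ and $\tau$, there are a learning rate $\eta$ of order $1/(N\tau\log\tau)$ and a time $t=O(N^3\tau\log^2\tau)$ such that Algorithm \ref{alg:WL} satisfies
\[
\PP\big(\err(\bm u^{(t)})\le\epsilon\big)\ge1-\tau^{-N}
\]
on every model in $\cM(N,\tau)$. The implied constants depend only on $\epsilon$.
\end{enumerate}
\end{theorem}

By \eqref{eq:range}, the initial guess $\bm 0$ has error at most $N\log\tau$. Part 1 therefore concerns the transient phase proper: after $cN^3\tau$ steps, the error has fallen by at most a logarithmic factor.

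The lower bound combines two effects. (i) Search. The hard model has order $N$ stages, and in each the walker must find the right level among order $N$ that look alike. (ii) Accumulated damage. Each wrong trial forces the walker into rarer configurations. Undoing one wrong trial takes order $\tau$ steps, is possible only in the right level, and cannot be seen in the energies. After order $N$ wrong trials, the walker must therefore wait order $N\tau$ steps in a level to learn whether it is the right one.

For the upper bound, we track the most overestimated levels. The objective $\log\sum_ne^{-v_n}$ of \cite{DL} emphasizes the underestimated ones, which the walker may be unable to reach. Let $\delta\in(0,1/20]$ and $\beta=\delta^{-1}\log N$, and put
\begin{equation}
\label{eq:softmax}
S=\frac1\beta\log\sum_ne^{\beta v_n},\qquad w_n=e^{\beta(v_n-S)} .
\end{equation}
Let $m=e^Sm_{\bm u}$ and $D=e^SD_{\bm u}$. The next lemma limits the time that a nearly stationary walker can spend in the overestimated levels, however slowly $P_{\bm u}$ mixes.

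\begin{lemma}
\label{lem:top}
Under Assumption \ref{as:main}, for all $\bm u$ and $f$,
\[
m(wf^2)\le e^{2\delta}\Big(\frac{m(f)}{m(1)}\Big)^2+\frac{10\tau}{\delta}D(f).
\]
\end{lemma}

We apply Lemma \ref{lem:top} to a weighted $L^2$ norm of the joint law of $(x_t,\bm u^{(t)})$. The argument is in the spirit of the $L^2$ estimates for simulated annealing \cite{HS} and for occupation times \cite{Lezaud}.

The earlier results are of a different kind. The $O(1/t)$ rate in \cite{DL} has an unspecified constant, and it assumes geometric ergodicity uniformly in $\bm u$, as does the analysis in \cite{Fort15}. The total penalty that has to be deposited, which is at most $N^2\log\tau$ here, appears as ``computational sand'' in the study of metadynamics \cite{JLZ}. Optimal bounds for partition function estimation are known when Gibbs samples are supplied by an oracle \cite{Guo}, in which case no walker can be trapped.

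\section{Accelerating the Wang-Landau Algorithm by Restarts}
\label{sec:restart}
A \emph{restarted method} is defined like a single-trajectory method, but may return the walker to $o$ before any step. Restarts have a long history. They are used in flat-histogram chain growth \cite{PK}, in contrastive divergence \cite{Hinton} and in metadynamics with resetting \cite{Blumer}. The power of rewinding a partially observed chain is studied in \cite{Rewind}. We also borrow from successive umbrella sampling \cite{VM} the idea of opening the energy range gradually.

Suppose that the levels are divided into known blocks $\Lambda_0=\{1\},\Lambda_1,\dots,\Lambda_Z$, and that trial moves connect only equal or adjacent blocks. Suppose also that $|u_n^\star-u_{n'}^\star|\le\Delta$ for levels in equal or adjacent blocks, where $\Delta\le\tau^2$ is known. By \eqref{eq:range}, the choice $Z=1$ and $\Delta=N\log\tau$ is valid for every model. With a large absolute constant $C$, set
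\begin{gather*}
A=216N,\qquad \ell=2\cdot10^4\,\tau\log(16N),\\
B=\lceil C\log\tau\rceil,\qquad K=\lceil2\Delta+\log\ell+3\rceil .
\end{gather*}

An \emph{episode} restarts the walker at $o$ and runs $P_{\bm u}$ for a geometric number of steps, supported on $\{0,1,\dots\}$ and of mean $\ell$. If it ends in a level $n\ge2$, a counter $H_n$ is increased by one. When $H_n$ reaches $B$, the level is \emph{raised}: $u_n$ is increased by one and $H_n$ is set to zero. After each \emph{epoch} of $36NB$ episodes, all counters are set to zero. This is a delayed WL update with learning rate $1/B$, applied only at the ends of episodes. A level with $u_n=\infty$ is \emph{closed}, and moves into it are rejected.

\begin{algorithm}
\caption{The restarted Wang-Landau algorithm}
\label{alg:RWL}
\begin{enumerate}
\item Set $u_1=-\log A$, $u_n=-\Delta$ on $\Lambda_1$, and $u_n=\infty$ on the other blocks. Set all counters to zero.
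\item For $z=1,\dots,Z-1$, do the following.
\begin{enumerate}
\item Run batches of $B$ episodes until at least half of the episodes in a batch end at $o$.
\item Open $\Lambda_{z+1}$ by setting its weights to $\max_{n\in\Lambda_z}u_n-\Delta-1$.
\end{enumerate}
\item Set all counters to zero and run $\lceil(K+1)\log(2NK)\rceil$ epochs.
\item Set $u_1=0$ and freeze $\bm u$. Make $O(\log\tau)$ runs from $o$, each with $O(\tau\log N)$ steps of burn-in and $O(N\tau/\epsilon^2)$ recorded steps. Let $\hat u_n$ be the median over the runs of $u_n+\log(\text{visits to }\X_n/\text{visits to }o)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:restart}
The following two statements hold.
\begin{enumerate}
\item Lower bound. Part 1 of Theorem \ref{thm:single}, with the same conditions on $N$ and $\tau$, holds for restarted methods that take at most $cN^2\tau$ steps.
\item Upper bound. Let $\epsilon\in(0,1]$, and take a model in $\cM(N,\tau)$ with blocks and $\Delta$ as above. With probability at least $1-\tau^{-2}$, Algorithm \ref{alg:RWL} stops within
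\[
O\Big(N\tau\big[(\Delta+\log\tau)\log^3\tau+\epsilon^{-2}\log\tau\big]\Big)
\]
steps and $\max_n|\hat u_n-u_n^\star|\le\epsilon$. For fixed $\epsilon$, this is $O(N^2\tau\log^4\tau)$ on all of $\cM(N,\tau)$.
\end{enumerate}
\end{theorem}

The upper bound rests on three properties of an episode. The first prevents overestimation, the second justifies opening a block, and the third ensures progress.

\begin{lemma}
\label{lem:episode}
Under Assumption \ref{as:main}, let $\Lambda_0,\dots,\Lambda_z$ be the open blocks, with $z\ge1$. Suppose that $u_1=-\log A$ and that $v_n\le1$ on all open levels. The law $\mu$ of the end of an episode has the following properties.
\begin{enumerate}
\item $\mu(\X_n)\le e^{-v_n}/A$ for every $n$.
\item If $\mu(o)\ge1/4$, then $\max_{n\in\Lambda_z}v_n\ge-\log\ell$.
\item If $z=Z$, the levels in $U=\{n\ge2:e^{-v_n}\ge216\}$ have total $\mu$-probability at least $|U|/(9N)$.
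\end{enumerate}
\end{lemma}

We call a model \emph{local} if a trial move changes the level index by at most two and $|u^\star_{n+1}-u^\star_n|\le\log\tau$ for all $n$. For such a model we can use blocks of two consecutive levels and $\Delta=3\log\tau$.

\begin{theorem}
\label{thm:local}
Let $N\ge N_0$ and $\tau\ge N^{40}$. Consider the task of achieving $\max_n|\hat u_n-u^\star_n|\le1/4$, with probability at least $3/4$, on every local model in $\cM(N,\tau)$.
\begin{enumerate}
\item Algorithm \ref{alg:RWL} does this in $O(N\tau\log^4\tau)$ steps.
\item Every method that learns about the model only by drawing trial moves needs at least $cN\tau$ steps, even if it may draw them from any configuration.
\item Every single-trajectory method needs at least $cN^2\tau$ steps.
\end{enumerate}
\end{theorem}

\section{The Hard Models}
\label{sec:hard}
One family of models gives the lower bounds in Theorems \ref{thm:single} and \ref{thm:restart}. Let $N$ be large and $\tau\ge N^{40}$, and put
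\[
p=100/\tau,\qquad G=N^{19},\qquad M=\lfloor(N-1)/2\rfloor .
\]
Besides $\X_1$, there are $M$ \emph{ranked} levels and $M$ or $M+1$ \emph{toll} levels. The ranked levels receive the ranks $1,\dots,M$ in a secret order, and $\sigma(i)$ denotes the level of rank $i$. We fix $\sigma(1)$ and choose the rest of $\sigma$ uniformly at random.

The level of rank $k$ contains a \emph{trunk} state $s_k$ of multiplicity $G^{k-1}$. Between $s_k$ and $s_{k+1}$ lies \emph{stage} $k$. For each depth $0\le d\le N$ and each rank $i>k$, it has the following states.
\[
\begin{array}{lcl}
\text{state}&\text{rank}&\text{multiplicity}\\ \hline
\text{hub }a_{k,d}&k&G^{k-1}N^{-7d}\\
\text{arm }b_{k,d,i}&i&G^{k-1}N^{25-7d}\\
\text{exit }z_{k,d,i}&k&G^{k-1}N^{-12-7d}
\end{array}
\]
An arm is \emph{right} if $i=k+1$ and \emph{wrong} otherwise. At depth zero, the hub is $s_k$, the right arm is replaced by $s_{k+1}$, and the exit $z_{k,0,k+1}$ is omitted. The trial moves have the following probabilities, where $d^+=\min\{d+1,N\}$ and the reverse probabilities follow from reversibility.
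\[
\begin{array}{lcc}
\text{move}&\text{forward}&\text{reverse}\\ \hline
a_{k,d}\to b_{k,d,i}&N^{21}p&N^{-4}p\\
s_k\to s_{k+1}&N^{21}p&N^{2}p\\
b_{k,d,i}\to z_{k,d,i}&p&N^{37}p\\
z_{k,d,i}\to a_{k,d^+}&p&\le N^{-5}p\\
b_{k,d,k+1}\to b_{k,d-1,k+1}&p&\le N^{-1}p
\end{array}
\]
The last move is called a \emph{slide}. It exists only in right arms with $d\ge1$, and for $d=1$ it ends at $s_{k+1}$. A slide does not change the level, so a method cannot tell it from a proposal to stay put.

Each toll level contains a \emph{decoy} of multiplicity $1$ and a \emph{gate} of multiplicity $1/M$. The moves between $o$ and a decoy have probability $Mp$ in both directions. Each of $o$ and $s_1$ proposes each gate with probability $p$, and a gate proposes each of $o$ and $s_1$ with probability $Mp$. The toll levels make it costly to return to the trunk after a restart.

All remaining probability is assigned to staying put, and it exceeds $1/2$ for large $N$. The multiplicities are rational, so each state can be read as a class of equivalent configurations in a model with a symmetric proposal.

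\begin{lemma}
\label{lem:member}
For large $N$ and $\tau\ge N^{40}$, the model belongs to $\cM(N,\tau)$, and $G^{i-1}\le g_{\sigma(i)}\le2G^{i-1}$.
\end{lemma}

Two kinds of reverse moves are negligible: from an arm outside the trunk to its hub, and from a hub to an exit. Together they have probability at most $2N^{-4}p$ in any step. In $N^3\tau$ steps, the probability that one is proposed is therefore at most $200/N$. In the \emph{reduced model}, we replace them by staying put. There, without a restart, a walker in a wrong arm can reach a hub only through an exit, which increases its depth up to the limit $N$.

Let $T_k$ be the first time at which the walker is at $s_k$. A \emph{trial} is an accepted move from a hub to an arm outside the trunk. The \emph{null process} of stage $k$ runs the same method from time $T_k$, but treats all arms of stage $k$ as wrong, at every depth. It has no slides in stage $k$, never reaches $s_{k+1}$, and does not depend on $\sigma(k+1)$. Comparison with such a process is familiar from lower bounds for bandit problems \cite{Auer}.

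\begin{lemma}
\label{lem:stage}
In the reduced model, let $r=M-k\ge30$. Condition on $\sigma(1),\dots,\sigma(k)$ and on the history up to $T_k<\infty$.
\begin{enumerate}
\item For a single-trajectory method, there is a coupling with the null process under which the following holds with probability at least $2/3$. For the next $\lfloor r^2/(2000p)\rfloor$ steps, both processes show the same levels and $s_{k+1}$ is not reached.
\item For a restarted method, with probability at least $1/2$, the walker does not reach $s_{k+1}$ before making $\lfloor r/2\rfloor$ further trials.
\end{enumerate}
\end{lemma}

\section{Conclusion}
\label{sec:conc}
For large $N$ and $\tau\ge N^{40}$, the WL algorithm with a suitable constant learning rate is minimax optimal on $\cM(N,\tau)$, up to a factor $\log^2\tau$, among methods that follow one trajectory and observe only energies. Restarts improve the worst case by a factor $N$, up to logarithms, and by no more.

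These are worst-case statements. They do not contradict the gains that Dai and Liu \cite{DL} observed on particular models. They show that a larger gain cannot be proved from the number of levels and the time scale of the ideal chain alone. We have not optimized the exponent $40$ or the constants in Algorithm \ref{alg:RWL}, and we have not tested that algorithm numerically.

Three questions remain open. The first is the complexity when $\tau$ is a small power of $N$. The second is whether one trajectory can attain order $N^2\tau$ on local models. The third is whether several walkers, or stored configurations, can improve on $N^2\tau$ for general models.

\appendix
\section*{Supplemental Material}

\subsection{The lower bounds in Theorems \ref{thm:single} and \ref{thm:restart}}

\emph{Proof of Lemma \ref{lem:member}.}
Call $o$, the decoys and the trunk states the \emph{core}. Each level contains exactly one core state. Let $\tilde m$ and $\tilde D$ be the measure and Dirichlet form for the weights that give every core state mass one. Outside the core, the $\tilde m$-masses at depth $d$ are $N^{-7d}$ for a hub, $N^{6-7d}$ for a right arm, $N^{-12-7d}$ for an exit, and at most $N^{-13-7d}$ for a wrong arm. The first two occur only for $d\ge1$. A gate has mass $1/M$. Every level therefore has $\tilde m$-mass in $[1,2]$. This proves the bound on $g$, and it gives $m_\star\le\tilde m$ and $\tilde D\le2D_\star$.

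Let $f$ vanish on a level, and hence at a core state. We use the inequality $(f(x)-f(y))^2\le R(x,y)\tilde D(f)$, where $R$ is the effective resistance. The resistance is at most $1/(Mp)$ from $o$ to a decoy, at most $2/(Mp)$ from $o$ to $s_1$, and at most $M/(N^2p)$ along the trunk. Any two core states are thus within resistance $4/(Mp)$. Since $N\le3M$,
\[
J:=\sum_{x\in\text{core}}f(x)^2\le12\tilde D(f)/p .
\]
A gate is within resistance $2/p$ of every core state, and the gates have total mass at most $2$. They contribute at most $4\tilde D(f)/p$ to $\tilde m(f^2)$.

Give each remaining state $x$ a parent $x'$. The parent of a wrong arm is its exit, and the parent of an exit is the hub that it leads to. The parent of a hub is the right arm at the same depth, and the parent of a right arm is the end of its slide. The edges $\{x,x'\}$ are distinct and have conductance at least $p\,\tilde m(x)$. By the list of masses, the children of any state have total mass at most a quarter of its own. Let $I$ be the contribution of the remaining states to $\tilde m(f^2)$. Summing $f(x)^2\le2f(x')^2+2(f(x)-f(x'))^2$ against $\tilde m$ gives $I\le(I+J)/2+2\tilde D(f)/p$, that is,
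\begin{equation}
\label{eq:forest}
I\le J+4\tilde D(f)/p .
\end{equation}
Altogether $m_\star(f^2)\le32\tilde D(f)/p\le\tau D_\star(f)$. \done

\medskip
\emph{Proof of Lemma \ref{lem:stage}.}
In recording the history, we index arms and exits by the level $\sigma(i)$ instead of the rank $i$. Before $T_k$, the walker is at $o$, in a toll level or in a stage below $k$. The trial moves from these states treat all levels of rank above $k$ alike. Consequently:
\begin{quote}
(U) Given $\sigma(1),\dots,\sigma(k)$ and the history up to $T_k$, or up to $\min\{T_k,t\}$ for a fixed $t$, the order of the remaining ranked levels is uniform.
\end{quote}
In particular $j=\sigma(k+1)$ is uniform on $r$ candidate levels. Run the null process independently of $j$. The true process can follow it exactly until the walker first enters a stage-$k$ arm in level $j$, where we count $s_{k+1}$ as such an arm. With probability at least $1/2$, the level $j$ is not among the first $\lfloor r/2\rfloor$ distinct levels whose stage-$k$ arms the null walker enters. This proves part 2.

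For part 1, let $s=\lfloor r^2/(2000p)\rfloor$ and consider the first $s$ steps of the null process. Call a candidate \emph{early} if it is among the first $\lceil r/10\rceil$ distinct levels whose stage-$k$ arms are entered. Call it \emph{heavy} if more than $10s/r$ steps start in its stage-$k$ arms. The probability that $j$ is early or heavy is at most $1/5+1/r$.

Suppose that $j$ is neither. If the walker enters a stage-$k$ arm in level $j$, it first does so at depth at least $\lceil r/10\rceil$, because it had to leave each early level through an exit. From then on, let the true walker make the same type of trial move, to the same level, as the null walker. The only exception occurs when the null walker is in an arm in level $j$ and proposes to stay put. The true walker then proposes a slide, a reverse slide or staying put, with the probabilities that its own law requires. The conditional probability of a slide is at most $2p$.

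The method sees the same levels in both processes and makes the same decisions. In the reduced model, the probabilities of all other moves are the same at all depths $d\ge1$. The coupling is therefore valid until the true depth reaches zero, which requires at least $r/10$ slides. Given the null path and $j$, the expected number of proposed slides is at most $20ps/r$. By Markov's inequality, depth zero is reached with probability at most $200ps/r^2\le1/10$. The total probability of failure is at most $3/10+1/r\le1/3$. \done

\medskip
\emph{Proof of Theorem \ref{thm:single}, part 1.}
We work in the reduced model, which changes probabilities by $o(1)$ as $N\to\infty$. It suffices to bound the probability averaged over $\sigma$. Let $t=\lfloor cN^3\tau\rfloor$, and let the method continue arbitrarily after it stops. Put $k_0=\lfloor M/2\rfloor$.

Each stage $k<k_0$ has $r\ge N/5$. By Lemma \ref{lem:stage}, with conditional probability at least $2/3$, either $T_k=\infty$ or $T_{k+1}-T_k>N^2\tau/(5\cdot10^6)$. By Azuma's inequality, this happens for at least half of these stages with probability $1-o(1)$. For small $c$, it follows that $\PP(T_{k_0}>t)=1-o(1)$.

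On the event $T_{k_0}>t$, statement (U) shows that the ranks of the remaining $M-k_0\ge N/5$ levels are uniform given $\hat{\bm u}$. Center both $\hat{\bm u}$ and $\bm u^\star$ to have mean zero. The centered value of $u^\star_{\sigma(i)}$ does not depend on $\sigma$, and by Lemma \ref{lem:member} it increases by at least $18\log N$ with each rank. Any given number is thus within $N$ of at most $1+N/(9\log N)$ of these values. The expected fraction of the remaining levels whose error is at most $N$ is therefore $o(1)$. With conditional probability $1-o(1)$, at least half of them have error above $N$, and then $\err(\hat{\bm u})\ge N/10$. \done

\medskip
\emph{Proof of Theorem \ref{thm:restart}, part 1.}
We again use the reduced model. By the last paragraph of the previous proof, it suffices to show that $\PP(T_{k_0}\le t)\le1/5$ for $t=\lfloor cN^2\tau\rfloor$. By Lemma \ref{lem:stage} and Azuma's inequality, there is an absolute $c'>0$ such that, with probability $1-o(1)$, the walker does not reach $s_{k_0}$ before making $c'N^2$ trials.

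Between two consecutive trials, one of three moves must be proposed: a move from an exit to a hub, a slide, or the first move from a gate to $s_1$ since the latest restart. The first two together have probability at most $p$ in each step.

For the third, suppose that the walker is in a toll level and that no move to $s_1$ has been proposed since the latest restart. This event is determined by what the method has seen and done. When the walker entered the level from $o$, the odds of gate against decoy were $1:M$. Each later observation was a proposal to stay put or to move to $o$, and neither is more likely from the gate than from the decoy. Given the observations, the walker is therefore at the gate with probability at most $1/M$, and it proposes $s_1$ with probability at most $p$.

The expected number of trials in $t$ steps is thus at most $1+2pt$. Markov's inequality gives
\[
\PP(T_{k_0}\le t)\le\frac{1+2pt}{c'N^2}+o(1),
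\]
which is at most $1/5$ for small $c$ and large $N$. \done

\subsection{The upper bound in Theorem \ref{thm:single}}

\emph{Proof of Lemma \ref{lem:top}.}
Put $y_n=e^{v_n-S}\le1$. Then $m=m_\star/y$, $w=y^\beta$ and $\sum_nw_n=1$. Hence $m(wf^2)=m_\star(y^{\beta-1}f^2)$. Here $y^{\beta-1}\le1$, and H\"older's inequality gives $\sum_ny_n^{\beta-1}\le N^{1/\beta}=e^\delta$.

Let $E=\tau D(f)$. By \eqref{eq:compare} and Assumption \ref{as:main}, $m_\star((f-f(o))^2)\le E$. The mean of $f$ on each level is therefore within $\sqrt E$ of $f(o)$. So is $\bar f=m(f)/m(1)$, which is an average of these means. By Minkowski's inequality,
\[
m(wf^2)^{1/2}\le e^{\delta/2}|f(o)|+\sqrt E\le e^{\delta/2}|\bar f|+3\sqrt E .
\]
The claim follows from $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$. \done

\medskip
\emph{Proof of Theorem \ref{thm:single}, part 2.}
With a large constant $C_\epsilon$, set
\[
\delta=\frac\epsilon{20},\quad\theta=\frac\delta{20\tau},\quad\kappa=C_\epsilon N\log\tau,\quad\eta=\frac\theta\kappa .
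\]
Then $\kappa\ge N/\delta$ and $\beta\eta\le\delta$. The quantities $S$, $w$, $m$ and $D$ depend on $\bm u$ through \eqref{eq:softmax}. Let $\Phi=S-\bar v$. The numbers $S-v_n$ are nonnegative with mean $\Phi$, and $m(1)=\sum_ne^{S-v_n}$. Thus
\begin{equation}
\label{eq:Phi}
\err(\bm u)\le2\Phi,\qquad Ne^{\Phi}\le m(1)\le Ne^{N\Phi}.
\end{equation}
Define $W(x,\bm u)=e^{\kappa\Phi}/m(x)$ and
\[
L_t=\sum_{x,\bm u}\PP(x_t=x,\bm u^{(t)}=\bm u)^2\,W(x,\bm u).
\]

Adding $\eta$ to $u_n$ increases $\bar v$ by $\eta/N$, and it increases $S$ by an amount in $[0,e^\delta\eta w_n]$. For $x\in\X_n$, it therefore multiplies $W(x,\bm u)$ by at most
\[
e^{e^\delta\theta w_n-\theta/N+\eta}\le e^{-(1-\delta)\theta/N}\big(1+e^{2\delta}\theta w_n\big).
\]
Fix $\bm u$, and let $f(x)=\PP(x_t=x,\bm u^{(t)}=\bm u)/m(x)$. By reversibility, $f_1=P_{\bm u}f$ is the corresponding density of $(x_{t+1},\bm u^{(t)})$. The map $(x_{t+1},\bm u^{(t)})\mapsto(x_{t+1},\bm u^{(t+1)})$ is one-to-one, so
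\[
L_{t+1}\le e^{-(1-\delta)\theta/N}\sum_{\bm u}e^{\kappa\Phi}\big[m(f_1^2)+e^{2\delta}\theta\,m(wf_1^2)\big].
\]
Since $\lambda^2(2-\lambda)\le1$ on $[0,1]$, we have $m(f_1^2)+D(f_1)\le m(f^2)$. Also $m(f_1)=m(f)$. By Lemma \ref{lem:top} and the choice of $\theta$, the bracket is at most
\[
m(f^2)+e^{4\delta}\theta\,\big(m(f)/m(1)\big)^2 .
\]
If $\Phi\ge8\delta$, the Cauchy--Schwarz inequality and \eqref{eq:Phi} bound the second term by $e^{-4\delta}\theta\,m(f^2)/N$, and $e^{-4\delta}\le1-3\delta$. If $\Phi<8\delta$, we bound it by $2\theta\,\PP(\bm u^{(t)}=\bm u)/N^2$. It follows that
\[
L_{t+1}\le e^{-2\delta\theta/N}L_t+2\theta e^{8\delta\kappa}/N^2 .
\]

By \eqref{eq:range}, $L_0\le\exp[\kappa(N\log\tau+1)]$. Take
\[
t=\lceil N(N\log\tau+1)/(2\delta\eta)\rceil=O(N^3\tau\log^2\tau).
\]
Summing the geometric series gives $L_t\le2e^{8\delta\kappa}/\delta$. If $\err(\bm u)>\epsilon$, then $\Phi>10\delta$. Using \eqref{eq:Phi} and $\kappa\ge20N$, we obtain
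\begin{align*}
\PP(\bm u^{(t)}=\bm u)^2&\le m(1)\,m(f^2)\\
&\le Ne^{(N-\kappa)\Phi}L_t\le(2N/\delta)e^{-\delta\kappa}.
\end{align*}
The vector $\bm u^{(t)}$ takes at most $(t+1)^N$ values. Hence
\[
\PP(\err(\bm u^{(t)})>\epsilon)\le(t+1)^N(2N/\delta)^{1/2}\,\tau^{-\delta C_\epsilon N/2}.
\]
Since $2\le N\le\tau$, we have $t=O(C_\epsilon\tau^6/\delta^2)$. The right side is therefore at most $\tau^{-N}$ for large $C_\epsilon$. \done

\subsection{The upper bound in Theorem \ref{thm:restart}}

\emph{Proof of Lemma \ref{lem:episode}.}
For $x$ in an open level, let $h(x)$ be the probability that the chain started at $x$ visits $o$ by the end of an episode. Put $h=0$ on closed levels. The geometric law is memoryless, so the chain started at $x$ ends at $o$ with probability $h(x)\mu(o)$. Reversibility then gives
\[
\mu(x)=\frac{m_{\bm u}(x)h(x)}{m_{\bm u}(h)},\qquad m_{\bm u}(h)=\frac A{\mu(o)}\ge A .
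\]
This proves part 1. At open states other than $o$, we have $(I-P_{\bm u})h=-h/\ell$. For every $f$ with $f(o)=0$, it follows that
\begin{equation}
\label{eq:resolvent}
D_{\bm u}(f,1-h)=m_{\bm u}(fh)/\ell .
\end{equation}

For part 2, we have $m_{\bm u}(h)\le4A$, and \eqref{eq:resolvent} with $f=1-h$ gives $D_{\bm u}(h)\le4A/\ell$. Now let $f$ equal $h$ on $\Lambda_0,\dots,\Lambda_{z-1}$ and zero elsewhere. Put $f'=h-f$, which is supported on $\Lambda_z$, and $a=\max_{n\in\Lambda_z}e^{v_n}$. Then
\[
D_\star(f')\le m_\star(f'^2)\le a\,m_{\bm u}(h)\le4Aa .
\]
Every edge on which $f$ varies joins two open levels. The edgewise form of \eqref{eq:compare} gives $D_\star(f)\le2eD_{\bm u}(h)+2D_\star(f')$. Assumption \ref{as:main} applies to both $f$ and $1-f$, so
\begin{align*}
N&\le2m_\star(f^2)+2m_\star((1-f)^2)\\
&\le4\tau D_\star(f)\le6912N\tau\,(e/\ell+a).
\end{align*}
Since $\ell\ge69000\tau$, this forces $a\ge1/\ell$.

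For part 3, assume that $U$ is nonempty, and let $Y$ be the sum of $m_{\bm u}h$ over the levels in $U$. We use a nonlinear test function, as in Moser's method \cite{Moser}. Put $\gamma=\log(16N)$ and $F=\exp(\gamma\min\{1-h,1/2\})$. The inequality $(e^a-e^b)^2\le\frac12(e^{2a}-e^{2b})(a-b)$ and \eqref{eq:resolvent} give
\begin{align*}
D_{\bm u}(F)&\le\frac\gamma2D_{\bm u}(F^2-1,1-h)\\
&\le\frac\gamma{2\ell}\big[216\,m_\star(F^2)+e^\gamma Y\big].
\end{align*}
Assumption \ref{as:main} for $F-1$ and \eqref{eq:compare} give $m_\star(F^2)\le2N+2e\tau D_{\bm u}(F)$. Since $e\tau\gamma/\ell\le1/7000$, we obtain $m_\star(F^2)\le4N+e^\gamma Y/3500$. On $\{h\le1/2\}$ we have $F^2=e^\gamma$, so this set has $m_\star$-mass at most $1/4+Y/3500$. Therefore
\[
Y\ge108\big(|U|-1/4-Y/3500\big),
\]
which implies $Y\ge54|U|$. Finally $m_{\bm u}(h)\le432N+Y$, and so $Y/m_{\bm u}(h)\ge|U|/(9N)$. \done

\medskip
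\emph{Proof of Theorem \ref{thm:restart}, part 2.}
We define three kinds of failure and follow the algorithm until the first one occurs. The probability bounds come from comparison with binomial variables and Chernoff's inequality.
\begin{enumerate}
\item[(a)] A level with $v_n>0$ is raised. This requires $B$ episodes of one epoch to end there while $v_n>0$. By part 1 of Lemma \ref{lem:episode}, each does so with probability at most $1/A$. The probability is at most $2^{-B}$ per level and epoch.
\item[(b)] At least half of a batch ends at $o$, although $\mu(o)<1/4$ in all its episodes. The probability is at most $e^{-B/8}$ per batch.
\item[(c)] In an epoch of step 3, $|U|\ge s\ge1$ throughout, but fewer than $2Bs$ episodes end in the current set $U$. By part 3 of Lemma \ref{lem:episode}, the probability is at most $e^{-B/2}$ per epoch and value of $s$.
\end{enumerate}

Before the first failure, every block after $\Lambda_0$ is opened with
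\[
-2\Delta-\log\ell-1\le v_n\le0,
\]
and all open levels have $v_n\le1$. This follows by induction. It is clear for the opening of $\Lambda_1$, and the absence of (a) keeps $v_n\le1$. When $\Lambda_{z+1}$ is opened, the absence of (b) and part 2 of Lemma \ref{lem:episode} give $\max_{\Lambda_z}v_n\ge-\log\ell$, because open weights never decrease. The two bounds then follow from the definition of $\Delta$. In particular, Lemma \ref{lem:episode} applies throughout, and each level is raised at most $K$ times.

Suppose that step 2 has so far run $b$ batches in which fewer than half of the episodes ended at $o$. They added at least $bB/2$ counts. Raises have used at most $NKB$ counts, and at most $NB$ counts are left over in each epoch that has begun. There are fewer than $N$ other batches, so
\[
b/2\le NK+(b+N)/36+N .
\]
As $K\ge14$, step 2 has at most $3NK$ batches.

In step 3, the set $U$ can only shrink. Let $\Psi\le NK$ be the number of raises still needed to empty it. Consider an epoch that ends with $|U|=s\ge1$. At least $2Bs$ of its episodes ended in the current set $U$. All these counts were used by raises that reduce $\Psi$, except for fewer than $B$ at each of the $s$ remaining levels. So $\Psi$ fell by at least $s$, and its new value is at most $Ks$. Each epoch therefore multiplies $\Psi$ by at most $K/(K+1)$, and $U$ is empty at the end of step 3.

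The numbers of levels, batches and epochs are bounded by a fixed power of $\tau$. For large $C$, a union bound shows that a failure occurs with probability at most $\tau^{-2}/3$. Without a failure there are $O(NK\log^2\tau)$ episodes. By Chernoff's inequality for geometric variables, they take $O(NK\tau\log^3\tau)$ steps, except with probability $\tau^{-2}/3$.

In step 4, we have $e^{-1}\le e^{-v_n}\le216$ for all $n$. Every level then has stationary probability at least $1/(600N)$. By Assumption \ref{as:main} and \eqref{eq:compare},
\[
m_{\bm u}((f-f(o))^2)\le600\tau D_{\bm u}(f),
\]
so $P_{\bm u}$ has spectral gap at least $1/(600\tau)$. A burn-in of $O(\tau\log N)$ steps from $o$ brings the chain within $1/10$ of stationarity in total variation. Over $t$ stationary steps, the number of visits to a level has relative variance $O(N\tau/t)$. The stationary ratio of level $n$ to $o$ is $e^{-v_n}$. By Chebyshev's inequality, each run estimates a given $u_n^\star$ within $\epsilon$ with probability at least $3/4$. The medians of $O(\log\tau)$ runs are then accurate at all levels, except with probability $\tau^{-2}/3$. \done

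\subsection{Proof of Theorem \ref{thm:local}}

\emph{Part 1.} This is Theorem \ref{thm:restart} with $\Delta=3\log\tau$.

\medskip
\emph{Part 2.} Take a path $o=s_1,\dots,s_N$, with $s_n\in\X_n$ of multiplicity one and moves of probability $1/8$ between neighbors. For $n\ge2$, add to $\X_n$ a state $z_n$ of multiplicity $1$ or $3$, with $Q(s_n,z_n)=p$ and $Q(z_n,s_n)=p/\nu(z_n)$. The model is local. Its ideal conductances are at least $1/32$ on the path and at least $p/4$ elsewhere. If $f$ vanishes on a level, then
\begin{align*}
m_\star(f^2)&\le2\sum_nf(s_n)^2+2\sum_{n\ge2}(f(z_n)-f(s_n))^2\\
&\le(64N^2+8/p)D_\star(f)\le\tau D_\star(f).
\end{align*}
Run a method for $t$ steps on the model with all multiplicities one. For some $n$, it draws at most $t/(N-1)$ trial moves from $z_n$ in expectation. Changing $\nu(z_n)$ to $3$ changes $u_n^\star$ by $\log2>1/2$. It changes each draw from $z_n$ with probability at most $p$, and no other draw. The two laws of $\hat{\bm u}$ are therefore within $pt/(N-1)$ in total variation. Success on both models requires a distance of at least $1/2$, so $t\ge(N-1)\tau/200$.

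\medskip
\emph{Part 3.} We stretch stage $1$ of Section \ref{sec:hard} along the energy axis, with $M$ arms at each depth. Replace the hub at depth $d$ by a path $a_{d,1},\dots,a_{d,M}$. The state $a_{d,j}$ lies in level $2j$ and has multiplicity $N^{-7d}$, and neighbors are joined with probability $1/8$. Join $o$ to $a_{0,1}$ in the same way. The arm $b_{d,j}$ lies in level $2j+1$ and is entered from $a_{d,j}$. Its exit lies in level $2j$ and leads to $a_{d^+,j}$. Arms and exits keep the multiplicities and probabilities of stage $1$. The right arms are those at a uniformly random position $j_0$.

Add a path $s_1,\dots,s_M$ with $s_j$ in level $2j+1$. The state $s_{j_0}$ has multiplicity $G$ and replaces $b_{0,j_0}$, whose exit is omitted. The others have multiplicity $G^2$. The move from $s_j$ to a neighbor $s_{j'}$ has probability $\frac18\min\{1,\nu(s_{j'})/\nu(s_j)\}$. If $N$ is even, prolong this path by one state of multiplicity $G^2$, which forms the last level.

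The core now consists of $o$, the $a_{0,j}$ and the $s_j$, again one state per level. Define $\tilde m$ and $\tilde D$ as in the proof of Lemma \ref{lem:member}. The list of masses there still holds, so every level has $\tilde m$-mass in $[1,2]$. Consecutive levels differ in size by a factor of at most $2G^2\le\tau$, and the model is local.

Let $f$ vanish on a level. The core is a tree with conductances at least $N^2p$, so $J\le\tilde D(f)/p$. Define $f'$ from $f$ by replacing its values on each hub path of depth $d\ge1$ with $f(a_{d,j_0})$. The Cauchy--Schwarz inequality along these paths gives $\tilde m((f-f')^2)\le2N^2\tilde D(f)$. A state on one of them proposes to leave its path with probability at most $2N^{21}p$. Hence
\[
\tilde D(f')\le2\tilde D(f)+8N^{23}p\,\tilde D(f)\le3\tilde D(f).
\]
The proof of \eqref{eq:forest} applies to $f'$, with each path treated as one hub of mass $MN^{-7d}$. It gives $\tilde m(f'^2)\le2J+4\tilde D(f')/p\le14\tilde D(f)/p$. Therefore
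\[
m_\star(f^2)\le(28/p+4N^2)\tilde D(f)\le\tau D_\star(f).
\]

The reduced model and the null process are defined as before, and moves along a hub path do not change the depth. The proof of part 1 of Lemma \ref{lem:stage} thus applies from time zero with $r=M$. For small $c$, a single-trajectory method with at most $cN^2\tau$ steps returns the same estimate as its null process with probability at least $2/3-o(1)$. The null estimate is independent of $j_0$, and it is accurate to $1/4$ for at most one value of $j_0$. Averaged over $j_0$, the method succeeds with probability at most $1/3+1/M+o(1)<3/4$. \done

\end{document}
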